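\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\eps}{\epsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

\title{Ensemble Validation:\\ The Exact Prices of Selectivity and Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Gibbs ensemble of $s$ classifiers selected from $m$, each with $n$ validation examples, we determine the smallest error bound range that depends on $s$ and $m$ only through their ratio. The answer is exact for every $n$ and every confidence level. It lies strictly below the ``ideal'' range that Bax and Kooti approached and that PAC-Bayes bounds attain. We also find the best range for each separate pair $(m,s)$ as $n$ grows. Variety turns out to have a price: it multiplies the effective number of hypotheses by up to $e$. Cross-validation can force nearly all of that price, while classifiers trained on separate data avoid nearly all of it.
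\end{abstract}

\section{Introduction}
An equally weighted Gibbs ensemble answers each query with a randomly drawn member, so its error rate is the average error rate of its members. When the members are picked for their good validation results, their average validation error is optimistic. An error bound corrects for this by adding a range $\eps$, chosen so that the bound fails with probability at most $\delta$. This paper finds out how small that range can be.

For $s$ classifiers selected from $m$, with $n$ validation examples each, Bax and Kooti \cite{bk} prove that for $c>0$ and $\delta\le 1/e$ one may take
\begin{equation}\label{bk}
\eps=\frac1{\sqrt{2n}}\left[\frac{e^c}{e^c-1}\sqrt{\ln\frac{m}{s\delta}}+\sqrt{c+1}\left(\frac{e^c}{e^c-1}\right)^2+1\right].
\end{equation}
Their benchmark is the ``ideal'' range
\begin{equation}\label{ideal}
\sqrt{\frac{1}{2n}\ln\frac{m}{s\delta}}.
\end{equation}

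We show that the best range depending only on $n$, $\delta$ and $s/m$ is the mean of the worst $\delta s/m$ fraction of the outcomes for a \emph{single} classifier, maximized over the distribution of its error rate. This is always smaller than (\ref{ideal}). For example, take $n=10\,000$ and $\delta=0.05$, and select 1\% of the classifiers. Then (\ref{bk}) with $c=3$ is about $0.043$, and (\ref{ideal}) is $0.0195$. Our range is at most $0.0179$, and we prove that $0.0175$ is not valid.

As in \cite{bk}, a classifier may be trained on the validation data of the others. We show that this freedom matters. For small $s/m$ and $\delta$ and large $n$, selecting $s$ of $m$ cross-validated classifiers can be as costly as selecting one of about $e\,m/s$. If no validation example is used in any training, it is only as costly as selecting one of about $m/s$.

Section \ref{related} describes earlier work. Section \ref{review} reviews tail means, and Section \ref{ensemble} applies them to ensembles. Section \ref{selectivity} proves the main result. Section \ref{variety} refines it for each ensemble size. Sections \ref{cv} and \ref{separate} treat cross-validation and separately trained classifiers. Section \ref{compare} compares the bounds numerically, and Section \ref{discussion} discusses what remains open.

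\section{Related Work}\label{related}
PAC-Bayes bounds \cite{mcallester} apply to our problem with a uniform prior and divergence $\ln(m/s)$. Catoni's bound with parameter $\lambda$ \cite{catoni}, in the form of \cite[Theorem 2.1]{alquier}, has range $\lambda/(8n)+\lambda^{-1}\ln(m/(s\delta))$. Since $s$ is fixed, $\lambda$ can be tuned in advance, which gives exactly (\ref{ideal}). Thiemann et al.\ \cite{thiemann} observed that PAC-Bayes arguments allow classifiers to be trained on each other's validation data. So (\ref{ideal}) is already attainable, and it is the best explicit range we know of for this problem.

Foong et al.\ \cite{foong} show that the generic PAC-Bayes theorem with Kullback--Leibler divergence cannot pass a Chernoff-type limit. Other approaches include Occam's hammer \cite{bf}, coin betting \cite{jang}, and other divergences \cite{begin,kuzborskij,liu}. The closest to ours is that of B\'egin et al.\ \cite{begin}: the validity half of Theorem \ref{main} corresponds to using a hinge function in their scheme and letting the R\'enyi order tend to infinity. What we add is the evaluation of the resulting range and the proof that no method can improve it.

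We borrow tools from risk aggregation. There it is known that the worst quantile of an average of many dependent variables approaches a tail mean \cite{wang14}, and the worst quantile is known exactly for monotone densities \cite{ww,wpy}. Those results concern known marginals and no selection. The couplings in Sections \ref{selectivity} and \ref{variety} adapt them. Such couplings need not arise from splitting an i.i.d.\ sample, so Section \ref{cv} gives a different construction, based on the folklore modular-sum strategy for hat guessing (see \cite{butler}). Nachum et al.\ \cite{nachum} give related lower bounds, up to constant factors, for the mean squared error of cross-validation. Section \ref{separate} uses Ehrhard's inequality in the manner of Paouris and Valettas \cite{pv} and Gozlan et al.\ \cite{gozlan}.

\section{Tail Means and Single-Classifier Validation}\label{review}
For an integrable random variable $X$, let $Q_X$ be a nonincreasing function such that $Q_X(U)$ has the law of $X$ when $U$ is uniform on $(0,1)$. For $0<\beta\le1$, the \emph{tail mean}, or expected shortfall, is
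\begin{equation}\label{ru}
T_\beta(X)=\frac1\beta\int_0^\beta Q_X(w)\,dw=\inf_{u}\left[u+\frac{E(X-u)_+}{\beta}\right].
\end{equation}
The second expression is due to Rockafellar and Uryasev \cite{ru}. The tail mean is continuous and nonincreasing in $\beta$, and $\prob{X>T_\beta(X)}\le\beta$. It is also the largest value of $E[X\mid A]$ over events $A$ of probability $\beta$, where $A$ may use extra randomness.

Let $G$ be standard normal, with distribution function $\Phi$, and let $\tail=1-\Phi$. Define
$$z_\beta=\tail^{-1}(\beta),\qquad g(\beta)=T_\beta(G)=\frac{e^{-z_\beta^2/2}}{\beta\sqrt{2\pi}},\qquad g(1)=0.$$
Integration by parts gives $E[G^2\mid G>z_\beta]=1+z_\beta g(\beta)$. Since $\ln\tail$ is concave, $\ln\tail(g(\beta))\ge E[\ln\tail(G)\mid G>z_\beta]=\ln\beta-1$. Mills' ratio gives $g(\beta)=z_\beta+z_\beta^{-1}+O(z_\beta^{-3})$ as $\beta\to0$. Thus
\begin{equation}\label{factor}
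\tail(g(\beta))\ge\beta/e,\qquad\text{and}\qquad \tail(g(\beta))\sim\beta/e\ \text{ as }\beta\to0.
\end{equation}

Now consider one classifier. Draw its actual error rate $P$ from a distribution $\mu$ on $[0,1]$. Given $P$, its number of validation errors $B$ is binomial with parameters $n$ and $P$. Call $\Gamma_\mu=P-B/n$ its \emph{gap}.

We use two facts about binomials. Let $\kl(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. Zubkov and Serov \cite{zs} prove that, for error rate $p$ and integers $k\ge0$ with $k+1<np$,
\begin{equation}\label{zs}
\prob{B\le k}\le\tail\left(\sqrt{2n\,\kl((k+1)/n,p)}\right).
\end{equation}
For $x>0$, take $k=\lfloor np-1-nx\rfloor$ and use $\kl(y,p)\ge2(p-y)^2$. Averaging over $p$ gives $\prob{\Gamma_\mu\ge x+1/n}\le\tail(2\sqrt n\,x)$. So, for every $\mu$,
\begin{equation}\label{quantile}
Q_{\Gamma_\mu}(w)\le\frac{z_w}{2\sqrt n}+\frac1n\qquad(0<w<1/2).
\end{equation}
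The second fact is Tusn\'ady's inequality (see \cite{cp}). For error rate $1/2$, the variables $B$ and $G$ can be coupled so that
\begin{equation}\label{tusnady}
\left|\frac12-\frac Bn-\frac{G}{2\sqrt n}\right|\le\frac{1+G^2/8}{n}.
\end{equation}

\section{Validation for an Ensemble}\label{ensemble}
We use the setting of \cite{bk}. There are $m$ classifiers $h_1,\dots,h_m$, which may be random. Classifier $h_i$ has a validation sample $V_i$ of $n$ examples, i.i.d.\ from a distribution $D$ and independent of $h_i$. Nothing is assumed about the dependence among the pairs $(h_i,V_i)$. Let $p_i$ and $p_i^*$ be the validation and actual error rates of $h_i$, and let $\Delta_i=p_i^*-p_i$. Fix $s\in\{1,\dots,m\}$ and $0<\delta<1$, and write
$$\alpha=s/m,\qquad\beta=\alpha\delta.$$

Let $F(x)$ be the average of the $s$ largest coordinates of $x\in\mathbb R^m$, and let $E_S$ denote the average over $i\in S$. Then
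$$F(\Delta)=\max_{|S|=s}\,(E_Sp_i^*-E_Sp_i).$$
Call a range $\eps$ \emph{valid} if $\prob{F(\Delta)>\eps}\le\delta$ for every instance of this setting. A valid range covers every rule for selecting $s$ or more classifiers.

The next lemma shows that selecting a fraction $\alpha$ multiplies the level of a tail mean by $\alpha$.

\begin{lemma}\label{multiply}
Let $X=(X_1,\dots,X_m)$ be an integrable random vector, and let $I$ be an independent uniform index. Then $T_v(F(X))\le T_{\alpha v}(X_I)$ for $0<v\le1$.
\end{lemma}
\begin{proof}
For every $u$ we have $(F(X)-u)_+\le\frac1s\sum_{i=1}^m(X_i-u)_+$. So
$$u+\frac{E(F(X)-u)_+}{v}\le u+\frac{E(X_I-u)_+}{\alpha v}.$$
Take the infimum over $u$ and apply (\ref{ru}).
\end{proof}

\section{The Price of Selectivity}\label{selectivity}
Define
$$\eps_n(\beta)=\max_\mu T_\beta(\Gamma_\mu).$$
Appendix \ref{compute} shows that the maximum exists and reduces it to a two-variable optimization.

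\begin{theorem}\label{main}
For all $n$, $m$, $s$ and $\delta$,
\begin{equation}\label{mainbound}
\prob{\exists S,\ |S|=s:\ E_Sp_i^*>E_Sp_i+\eps_n(\beta)}\le\delta.
\end{equation}
Conversely, for fixed $n$, $\delta$ and $\alpha=s/m$, each $\eps<\eps_n(\beta)$ is invalid once $m$ is large enough. The range satisfies
\begin{equation}\label{strict}
\eps_n(\beta)<\sqrt{\frac{\ln(1/\beta)}{2n}},
\end{equation}
and, if $\beta\le1/2$,
\begin{equation}\label{closed}
\frac{g(\beta)}{2\sqrt n}-\frac{9+z_\beta g(\beta)}{8n}\ \le\ \eps_n(\beta)\ \le\ \frac{g(\beta)}{2\sqrt n}+\frac1n.
\end{equation}
\end{theorem}

So, at the cost of one validation error, the term $\ln\frac m{s\delta}$ in the ideal range can be replaced by
$$\frac{g(\beta)^2}{2}=\ln\frac m{s\delta}-\frac12\ln\left(4\pi\ln\frac m{s\delta}\right)+1+o(1)\qquad(\beta\to0).$$
For large $n$, every term of this expansion is best possible, including the constant.

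\begin{proof}
\emph{Validity.} Let $\mu$ be the law of $p_I^*$. Since $V_i$ is independent of $h_i$, the variable $\Delta_I$ has the law of $\Gamma_\mu$. By Lemma \ref{multiply}, $T_\delta(F(\Delta))\le T_\beta(\Gamma_\mu)\le\eps_n(\beta)$. This implies (\ref{mainbound}).

\emph{Optimality.} Let $\mu$ attain $\eps_n(\beta)$, and let $\eps<\eps_n(\beta)$. By continuity there is $\delta'\in(\delta,1)$ with $T_{\alpha\delta'}(\Gamma_\mu)>\eps$. Let inputs be uniform on $[0,1]$ and let all labels be $0$. Draw $P$ from $\mu$, set $h(x)=\mathbf 1\{x<P\}$, and draw an independent validation sample $V$. The gap of $(h,V)$ has the law of $\Gamma_\mu$. Choose an event $A$ of probability $\alpha\delta'$ on which the conditional mean gap is $T_{\alpha\delta'}(\Gamma_\mu)$.

With probability $\delta'$, let $R$ be a uniformly random set of $s$ indices. Otherwise let $R$ be empty. Given $R$, draw the pairs $(h_i,V_i)$ independently, from the law of $(h,V)$ given $A$ if $i\in R$ and given the complement of $A$ if not. Since $\prob{i\in R}=\Pr A$, each pair has the law of $(h,V)$, as the setting requires. Given that $R$ is nonempty, the average gap over $R$ tends in probability to $T_{\alpha\delta'}(\Gamma_\mu)$ as $s\to\infty$. Hence $\liminf\prob{F(\Delta)>\eps}\ge\delta'>\delta$.

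\emph{Estimates.} Keep the maximizing $\mu$, and write $Q=Q_{\Gamma_\mu}$. For $\lambda>0$, Jensen's inequality, $\beta<1$, and Hoeffding's lemma \cite{hoeffding} give
$$\beta e^{\lambda\eps_n(\beta)}\le\int_0^\beta e^{\lambda Q(w)}dw<Ee^{\lambda\Gamma_\mu}\le e^{\lambda^2/(8n)}.$$
Setting $\lambda=\sqrt{8n\ln(1/\beta)}$ proves (\ref{strict}). For the upper bound in (\ref{closed}), average (\ref{quantile}) over $0<w<\beta$. For the lower bound, take error rate $1/2$ and average (\ref{tusnady}) over the event $G>z_\beta$.
\end{proof}

\section{The Price of Variety}\label{variety}
Theorem \ref{main} gives one range for all ensembles with the same selectivity. Small ensembles can do better. Suppose $\beta<1/2$. For $0\le c<1/s$, let
$$b(c)=\beta\,(1-(s-1)c),\qquad A(c)=\frac1{\beta(1-sc)}\int_{\beta c}^{b(c)}z_w\,dw.$$
Extend $A$ continuously by $A(1/s)=z_{\beta/s}$, and let $\tau_s(\beta)$ be its minimum on $[0,1/s]$.

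\begin{theorem}\label{each}
For $\beta<1/2$ and every $n$, the range $\frac{\tau_s(\beta)}{2\sqrt n}+\frac1n$ is valid. For fixed $m$, $s$, $\delta$ and $\tau<\tau_s(\beta)$, the range $\frac\tau{2\sqrt n}$ is invalid for all large $n$.
\end{theorem}

To interpret this, say that a range asymptotic to $x/(2\sqrt n)$ has \emph{variety factor} $K=\beta/\tail(x)$. Then $x=z_{\beta/K}$, which is the union bound for selecting one classifier from $Km/s$. Variety is free when $K=1$.

For $s=1$ we have $\tau_1=z_\beta$, so $K=1$. For $s=2$, convexity of $z_w$ on $(0,1/2)$ gives $\tau_2=z_{\beta/2}$, so $K=2$. For larger $s$, $\tau_s$ is at most $A(0)=g(\beta)$ and at least the average of $z_w$ over $(\beta/s,\beta)$. So $\tau_s\to g(\beta)$ as $s\to\infty$. By (\ref{factor}), $K$ never exceeds $e$, and it approaches $e$ for large $s$ and small $\beta$.

\begin{proof}
Enlarging the probability space if necessary, write $\Delta_i=Q_{\Delta_i}(U_i)$ with each $U_i$ uniform. By (\ref{quantile}), $X_i=2\sqrt n(\Delta_i-1/n)$ is at most $\max(z_{U_i},0)$. Fix $c<1/s$ and let $u=z_{b(c)}>0$. Except with probability at most $m\beta c=sc\delta$, all $U_i$ exceed $\beta c$. In that case $F(X)\le u+W$, where
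$$W=\frac1s\sum_{i=1}^m(z_{U_i}-u)\,\mathbf 1\{\beta c<U_i<b(c)\}.$$
Here $W\ge0$ and $EW=\delta(1-sc)(A(c)-u)$. Markov's inequality gives
$$\prob{F(X)>A(c)}\le sc\delta+\delta(1-sc)=\delta.$$
The case $c=1/s$ follows by continuity. This proves validity.

For the converse, we first use the construction of \cite{ww,wpy} to obtain $s$ variables, each with the law of $G$ given $G>z_\beta$, whose average is always at least $\tau_s(\beta)$. Let
$$H(c)=\tfrac1s\,z_{\beta c}+\tfrac{s-1}s\,z_{b(c)}.$$
Since $H(0+)=\infty$ and $H(1/s)=A(1/s)$, there is a least $c_*\in(0,1/s]$ with $H(c_*)=A(c_*)$. Differentiation gives $A'=s(A-H)/(1-sc)$. So $H(c)>A(c)\ge A(c_*)$ for $c<c_*$.

With probability $sc_*$, draw $c$ uniformly from $(0,c_*)$, give a randomly chosen variable the value $z_{\beta c}$, and give the others the value $z_{b(c)}$. The average is then $H(c)\ge A(c_*)$. If $c_*<1/s$, the rest of each marginal is the normal law restricted to $[l,r]=[z_{b(c_*)},z_{\beta c_*}]$. It has a decreasing density and mean $A(c_*)=H(c_*)=l+(r-l)/s$. Wang and Wang \cite{ww} prove that, for any law with a decreasing density on $[l,r]$ and mean at least $l+(r-l)/s$, there are $s$ variables with that law and a constant sum. Use these with the remaining probability. In both cases the average is at least $A(c_*)\ge\tau_s(\beta)$.

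By continuity, choose $\delta'\in(\delta,1)$ such that $\beta'=\alpha\delta'<1/2$ and $\tau_s(\beta')>\tau$. With probability $\delta'$, place the $s$ variables constructed for $\beta'$ in random positions of a vector $(G_1,\dots,G_m)$. Fill all positions not so assigned from the law of $G$ given $G\le z_{\beta'}$. Each $G_i$ is then standard normal. Take classifiers with error rate $1/2$, and couple $V_i$ to $G_i$ by (\ref{tusnady}). Then $2\sqrt n\,\Delta_i\to G_i$, so $\liminf_n\prob{2\sqrt n\,F(\Delta)>\tau}\ge\delta'>\delta$.
\end{proof}

\section{Cross-Validated Classifiers}\label{cv}
The lower bounds so far couple the validation samples artificially. Now we show that independent samples suffice. In a \emph{cross-validation instance}, $mn$ i.i.d.\ examples are divided into disjoint folds $V_1,\dots,V_m$. Each $h_i$ is a function of the other folds and of a random seed that is independent of the data.

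\begin{theorem}\label{hats}
Fix $n$, a rational $\alpha>0$, and integers $1\le a\le q$ such that
$$a\alpha<1\qquad\text{and}\qquad\gamma=\frac1q\ln\frac1{1-a\alpha}<1.$$
For every $\eps<\eps_n(\gamma)$ there are cross-validation instances with $s/m=\alpha$ and $m\to\infty$ for which
$$\liminf\prob{F(\Delta)>\eps}\ge a/q.$$
\end{theorem}

For a given $\delta$ and small $\alpha$, take $a=\lceil\alpha^{-1/2}\rceil$ and $q=\lceil a/\delta\rceil-1$. Then $a/q>\delta$ and
$$\gamma\le\frac{\alpha\delta}{(1-\delta/a)(1-a\alpha)}=\beta\,(1+O(\sqrt\alpha)).$$
So, for every $n$, the best range that serves all cross-validation instances with selectivity $\alpha$ lies between $\eps_n(\beta(1+O(\sqrt\alpha)))$ and $\eps_n(\beta)$. By (\ref{factor}) and (\ref{closed}), the variety factors of both ends tend to $e$ as $\alpha\to0$.

The idea is a hat-guessing game. Each fold has a luckiest candidate classifier, and $h_i$ is a guess at it, made from the other folds. A guess is right with probability only $1/q$, but the guesses can be arranged to be right together.

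\begin{proof}
Let $\mu$ attain $\eps_n(\gamma)$. Let inputs be uniform on $[0,1]^q$, with coordinates indexed by $\mathbb Z_q$, and let all labels be $0$. Use the seed to draw independent rates $P_{i,c}$ from $\mu$, for $i\le m$ and $c\in\mathbb Z_q$. Candidate $c$ for fold $i$ is the classifier $x\mapsto\mathbf 1\{x_c<P_{i,c}\}$. The $mq$ gaps of the candidates on their own folds are independent copies of $\Gamma_\mu$.

Let $M_i$ be the largest gap among the candidates for fold $i$. Let $J_i$ be the candidate that attains it, with ties broken uniformly and independently by the seed. The pairs $(J_i,M_i)$ are i.i.d., and $J=\sum_iJ_i$ is uniform on $\mathbb Z_q$.

Divide the folds into $a$ fixed teams, numbered $0,\dots,a-1$, whose sizes differ by at most one. If fold $i$ is on team $r$, let $h_i$ be its candidate number
$$r-\sum_{j\ne i}J_j\pmod q.$$
This choice does not use $V_i$. When $J=r$, the choice equals $J_i$ for every fold on team $r$, so $\Delta_i=M_i$ throughout that team.

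Let $\theta=a\alpha$. For large $m$, the average of the $s$ largest $M_i$ on team $r$ is
$$\min_{-1\le u\le1}\Big[u+\frac1s\sum_{i\text{ on team }r}(M_i-u)_+\Big].$$
The law of large numbers holds uniformly in $u$, since the summands are Lipschitz in $u$. So for each team this average tends in probability to $T_\theta(M_1)$.

The maximum of $q$ copies of $\Gamma_\mu$ has $Q_{M_1}(w)=Q_{\Gamma_\mu}(1-(1-w)^{1/q})$. For $w\le\theta$, convexity gives
$$1-(1-w)^{1/q}\le\frac1q\ln\frac1{1-w}\le\frac{w\gamma}{\theta}.$$
Hence $T_\theta(M_1)\ge T_\gamma(\Gamma_\mu)>\eps$. So, outside an event of probability $o(1)$, we have $F(\Delta)>\eps$ whenever $J\in\{0,\dots,a-1\}$. The latter event has probability $a/q$.
\end{proof}

The same proof works for any $\mu$, with $T_\gamma(\Gamma_\mu)$ in place of $\eps_n(\gamma)$. If all rates are $1/2$, the ensemble that breaks the bound simply consists of the $s$ classifiers with the lowest validation error.

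\section{Separately Trained Classifiers}\label{separate}
Now suppose that all classifiers are jointly independent of a pool of $N$ i.i.d.\ examples, and that each $V_i$ occupies a fixed set of $n$ positions in the pool. These sets may overlap in any way. A single shared validation sample is the case $N=n$.

\begin{theorem}\label{fixed}
Let $\delta\le1/2$, define $v\in(0,1]$ by $g(v)=z_\delta$, and let $L=\ln(e/\alpha)$. There is an absolute constant $C$ such that, for separately trained classifiers and all $\eta>0$,
$$\prob{F(\Delta)>\frac{g(\alpha v)+2\eta}{2\sqrt n}}\le\delta+\frac{CL^2}{\eta^3\sqrt n}\min\left(\frac1\alpha,\ \frac{L^{3/2}N}{n}\right).$$
\end{theorem}

For fixed $\alpha$ and $\eta$, the last term vanishes as $n\to\infty$, uniformly in $m$ and $N$. By (\ref{factor}), the variety factor is therefore at most $e\delta/v$, whatever the selectivity. Since $\delta=\tail(g(v))$, this tends to $1$ as $\delta\to0$.

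There is little room for improvement. If $1/\alpha$ is an integer, take $s$ copies each of $1/\alpha$ classifiers that make independent errors at rate $1/2$ on a shared sample. By the central limit theorem, they need a factor of $\beta/(1-(1-\delta)^\alpha)\ge\delta/\ln\frac1{1-\delta}$. For $\delta=0.05$ we have $v\approx0.1255$, so the factor lies between $0.97$ and $1.09$. Under cross-validation it approaches $e$.

\begin{proof}
Condition on the classifiers. Let $X=2\sqrt n\,\Delta$, and let $Y$ be a centered Gaussian vector with the same covariance. Appendix \ref{replace} shows that, for every $t$, the difference $\prob{F(X)>t+2\eta}-\prob{F(Y)>t}$ is at most the last term in the theorem. It remains to show that $\prob{F(Y)>g(\alpha v)}\le\delta$.

Ehrhard's inequality \cite{ehrhard} states that, for standard Gaussian measure $\nu$, nonempty closed convex sets $K_0,K_1$, and $0<\rho<1$,
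$$\Phi^{-1}\big(\nu((1-\rho)K_0+\rho K_1)\big)\ge(1-\rho)\,\Phi^{-1}(\nu(K_0))+\rho\,\Phi^{-1}(\nu(K_1)).$$
The variable $F(Y)$ is a convex function of a standard Gaussian vector. Applying the inequality to the sublevel sets of that function shows that
$$\psi(x)=\min\{y:\ \prob{F(Y)\le y}\ge\Phi(x)\}$$
is convex. Also $\psi$ is nondecreasing, $\psi(G)$ has the law of $F(Y)$, and $\prob{F(Y)>\psi(z_\delta)}\le\delta$. By the choice of $v$, Jensen's inequality, and Lemma \ref{multiply},
$$\psi(z_\delta)=\psi\big(E[G\mid G>z_v]\big)\le E[\psi(G)\mid G>z_v]=T_v(F(Y))\le T_{\alpha v}(Y_I).$$
Each $Y_i$ has variance $4p_i^*(1-p_i^*)\le1$, so $E(Y_i-u)_+\le E(G-u)_+$ for all $u$. By (\ref{ru}), $T_{\alpha v}(Y_I)\le g(\alpha v)$.
\end{proof}

\section{Comparing Bounds}\label{compare}
The table gives ranges for $n=10\,000$ and $\delta=0.05$. The last two columns are the two sides of (\ref{closed}), rounded outward.

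\begin{center}
\begin{tabular}{lcccc}
\hline
$s/m$ & (\ref{bk}), $c=3$ & Ideal (\ref{ideal}) & Valid for all $m$ & Invalid for large $m$\\
\hline
$1$ & 0.036 & 0.0122 & 0.0105 & 0.0101\\
$0.1$ & 0.040 & 0.0163 & 0.0146 & 0.0142\\
$0.01$ & 0.043 & 0.0195 & 0.0179 & 0.0175\\
$0.001$ & 0.046 & 0.0223 & 0.0208 & 0.0202\\
\hline
\end{tabular}
\end{center}

Bax and Kooti also give a numerical form that is much tighter than (\ref{bk}), but it remains above the ideal column. At $s/m=0.01$, the ideal range needs about 19\% more validation data to match ours. At the same selectivity, Theorem \ref{hats} with $a=1$ and $q=19$, together with (\ref{closed}), shows that $0.0174$ fails even for cross-validation.

\section{Discussion}\label{discussion}
In practice, the upper bound in (\ref{closed}) can replace (\ref{bk}) or (\ref{ideal}) directly. It needs no further assumptions and only one normal quantile. The gain over (\ref{ideal}) is of lower order as $\beta\to0$, and Theorem \ref{main} shows that no larger gain exists. For accurate classifiers, Appendix \ref{alternative} gives a version that shrinks with the error rate. It also shows that, for that version, the ensemble size must be fixed in advance.

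Some questions remain. Theorem \ref{hats} leaves a gap when most of the classifiers are selected. Its training rules also use the fold boundaries, so rules that ignore the order of their examples might admit smaller ranges. Finally, Theorem \ref{fixed} identifies large-sample behavior, and it would need a sharper remainder to serve as a numerical certificate.

\appendix
\section{How to Compute the Exact Range}\label{compute}
Let
$$\phi(u,p)=u+\frac1\beta\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}\left(p-\frac kn-u\right)_+.$$
This function is continuous, and it is convex in $u$. Gaps lie in $[-1,1]$, so (\ref{ru}) gives $T_\beta(\Gamma_\mu)=\min_{|u|\le1}\int\phi(u,p)\,d\mu(p)$. The right side is upper semicontinuous in $\mu$, and the distributions on $[0,1]$ form a weakly compact convex set. So the maximum over $\mu$ is attained. The integral is linear in $\mu$, and the minimax theorem \cite{sion} gives
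$$\eps_n(\beta)=\min_{-1\le u\le1}\ \max_{0\le p\le1}\ \phi(u,p).$$
The outer problem is convex, and every choice of $u$ yields a valid range.

\section{Replacing Examples by Gaussians}\label{replace}
This appendix completes the proof of Theorem \ref{fixed}. We use Lindeberg's method with a smoothed maximum, as in \cite{chatterjee}. The letter $C$ denotes absolute constants.

\emph{Smoothing.} Let $\lambda=L/\eta$. If $s=m$, let $f=F$, which is linear and satisfies the estimates below. Otherwise let
$$f(x)=\min_u\Big[u+\frac1{\lambda s}\sum_{i=1}^m\ln\big(1+e^{\lambda(x_i-u)}\big)\Big].$$
The minimizer is determined by $\sum_i\sigma_i=s$, where $\sigma_i=1/(1+e^{-\lambda(x_i-u)})$, and it is a smooth function of $x$. Since $\ln(1+e^y)\ge y_+$, we have $f\ge F$. With $\mathcal H$ the binary entropy, concavity gives
$$f(x)=\frac1s\sum_i\sigma_ix_i+\frac1{\lambda s}\sum_i\mathcal H(\sigma_i)\le F(x)+\frac{\mathcal H(\alpha)}{\lambda\alpha}\le F(x)+\eta.$$

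\emph{Derivatives.} Fix a direction $y$. Let $\omega_i=\sigma_i(1-\sigma_i)$ and $\bar y=\sum_i\omega_iy_i/\sum_i\omega_i$. Along $y$ we have $u'=\bar y$ and $\sigma_i'=\lambda\omega_i(y_i-\bar y)$, so
$$f'=\frac1s\sum_i\sigma_iy_i,\qquad f''=\frac\lambda s\sum_i\omega_i(y_i-\bar y)^2,\qquad f'''=\frac{\lambda^2}s\sum_i\omega_i(1-2\sigma_i)(y_i-\bar y)^3.$$
Define $\|y\|^3=F(|y_1|^3,\dots,|y_m|^3)$. The weights $\sigma_i/s$ sum to one and are at most $1/s$, so $\frac1s\sum_i\sigma_i|y_i|^j\le\|y\|^j$ for $j=1,2,3$. Also $\omega_i\le\sigma_i$, and $\sum_i\omega_i|y_i-\bar y|^j\le2^j\sum_i\omega_i|y_i|^j$. Hence $|f^{(j)}|\le8\lambda^{j-1}\|y\|^j$ for $j=1,2,3$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Psi(x)=\chi((f(x)-t-\eta)/\eta)$. Then
$$\mathbf 1\{F>t+2\eta\}\le\Psi\le\mathbf 1\{F>t\}.$$
By the chain rule, the third derivative of $\Psi$ along $y$ is everywhere at most $CL^2\eta^{-3}\|y\|^3$ in absolute value.

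\emph{Replacement.} Write $X=\sum_{k=1}^N\xi_k$, where $\xi_k$ is the contribution of example $k$. These vectors are independent and centered. The coordinate $\xi_{k,i}$ is zero unless example $k$ belongs to $V_i$. It has absolute value at most $2/\sqrt n$ and variance at most $1/n$. Write $Y=\sum_k\zeta_k$, where the $\zeta_k$ are independent centered Gaussians with the covariances of the $\xi_k$. Replace $\xi_k$ by $\zeta_k$, one $k$ at a time. The first two moments agree, so Taylor's theorem gives
$$E\Psi(X)-E\Psi(Y)\le\frac{CL^2}{\eta^3}\sum_{k=1}^N\big(E\|\xi_k\|^3+E\|\zeta_k\|^3\big).$$

We bound the sum in two ways. First, $\|y\|^3\le\frac1s\sum_i|y_i|^3$, and only $mn$ pairs $(k,i)$ contribute, so the sum is at most $C/(\alpha\sqrt n)$. Second, $\|\xi_k\|^3\le8n^{-3/2}$, and Lemma \ref{multiply} with $v=1$ gives
$$E\|\zeta_k\|^3\le n^{-3/2}\,T_\alpha(|G|^3)\le\frac{n^{-3/2}}{\alpha}\int_0^\alpha\Big(2\ln\frac2w\Big)^{3/2}dw\le C(L/n)^{3/2}.$$
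So the sum is also at most $CN(L/n)^{3/2}$. The smaller of these two bounds gives the remainder in Theorem \ref{fixed}.

\section{Bounds for Accurate Classifiers}\label{alternative}
Let $\kl_+(x,p)$ equal $\kl(x,p)$ if $x<p$ and $0$ otherwise. For $\beta\le1/2$, with probability at least $1-\delta$, every $S$ of size $s$ satisfies
\begin{equation}\label{klbound}
n\,\kl_+\left(E_Sp_i+\frac1n,\ E_Sp_i^*\right)\le\frac{1+z_\beta g(\beta)}2.
\end{equation}
The PAC-Bayes-kl bound \cite{maurer,thiemann} has no shift by $1/n$, but its right side is $\ln(2\sqrt n/\beta)$. In the example from the introduction, that is $12.90$, while the right side of (\ref{klbound}) is $6.35$.

To prove (\ref{klbound}), let $X_i=2n\,\kl_+(p_i+1/n,p_i^*)$. Given $p_i^*$ and $x>0$, the event $X_i\ge x^2$ is empty or has the form $np_i\le k$ with $2n\,\kl_+((k+1)/n,p_i^*)\ge x^2$. By (\ref{zs}), its probability is at most $\tail(x)$. So $T_\beta(X_I)\le E[G^2\mid G>z_\beta]=1+z_\beta g(\beta)$. By Lemma \ref{multiply}, $F(X)$ exceeds this value with probability at most $\delta$. Finally,
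$$\kl_+(x,p)=\sup_{\lambda\ge0}\left[-\lambda x-\ln(1-p+pe^{-\lambda})\right]$$
is jointly convex, so the left side of (\ref{klbound}) is at most $F(X)/2$.

If the ensemble size is chosen after validation, the $\ln\sqrt n$ term returns. For every $n\ge24$ there are cross-validation instances in which, with probability tending to one as $m\to\infty$, some $S$ satisfies
\begin{equation}\label{adaptive}
n\,\kl_+(E_Sp_i,E_Sp_i^*)>\ln\frac m{|S|}+\ln\frac{\sqrt n}{10}.
\end{equation}

To see this, use the candidates from the proof of Theorem \ref{hats}, with $q=\lfloor n/4\rfloor$ and all rates $1/2$. Let $R_i$ be the number of errors of candidate $J_i$ on fold $i$. Let $h_i$ be candidate $-\sum_{j\ne i}(J_j+R_j)$ modulo $q$, and let $J\in\{0,\dots,q-1\}$ be the residue of $\sum_j(J_j+R_j)$. If $R_i=J$, then $h_i$ is candidate $J_i$, so $p_i=J/n$.

For $0\le k<q$ and error rate $1/2$, Hoeffding's inequality gives $\prob{B\le k}\le e^{-n/8}$, and the standard Stirling estimate gives $\prob{B=k}\ge e^{-n\,\kl(k/n,1/2)}/\sqrt{2n}$. For $n\ge24$ we have $q\ge7n/32$ and $qe^{-n/8}<0.3$. Hence
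$$\prob{R_i=k}\ge q\prob{B=k}(1-qe^{-n/8})>\frac{\sqrt n}{10}\,e^{-n\,\kl(k/n,1/2)}.$$
By the law of large numbers, with probability tending to one, the fraction of folds with $R_i=k$ exceeds the right side for all $k<q$ at once. On that event, $S=\{i:p_i\le J/n\}$ satisfies (\ref{adaptive}).

\end{document}
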